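\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\bx}{box}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\skel}{skel}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\Dec}{Dec}

\begin{document}

\title{Set Agreement on Spatial Preferences:\\ Exact Thresholds and the Continuum Hypothesis}
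\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $k$-set preference aggregation, introduced by Wood, Mendes, and Pulaj, fault-prone processes must decide at most $k$ preferences in total, each respecting every strict comparison on which the correct processes are unanimous. For spatial preferences over the alternatives $\Q^d$, this is $k$-set agreement in which every decision lies in the convex hull of the correct inputs.

We determine exactly when this task is solvable in an asynchronous system of $n>(d+2)t$ processes with $t$ crash or Byzantine faults. For rational ideal points, the least achievable $k$ is $\min\{t+1,d+2\}$. For real ideal points, it is $\min\{t+1,2d+2\}$ among Borel algorithms, and $\min\{t+1,\,d+2+\min\{s,d\}\}$ among all deterministic algorithms, where $2^{\aleph_0}=\aleph_s$. The same thresholds hold for taxicab convexity when $n>3t$. In particular, with unrestricted local computation, $21$ processes can solve $5$-set preference aggregation in the real plane despite $5$ faults if and only if the continuum hypothesis holds. We also show that for finitely many alternatives, with ties allowed in the inputs, it is undecidable whether given input and output domains admit $3$-set preference aggregation among a given number of processes with four crash faults.
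\end{abstract}

\section{Introduction}\label{Sec:Intro}

A voting rule turns the preferences of many voters into one. The mildest requirement in Arrow's theorem \cite{arrow} is \emph{unanimity}: the outcome must keep every strict comparison on which all voters agree. When the voters are processes in an asynchronous system, one crash already prevents them from settling on a single outcome \cite{flp}. Wood, Mendes, and Pulaj \cite{wmp} therefore proposed \emph{$k$-set preference aggregation}, which keeps unanimity among the correct processes but allows $k$ different outcomes. They derived impossibility results from cyclic profiles, which apply when the number of processes is small relative to the numbers of faults and alternatives. They asked whether topology gives stronger asynchronous results, both for preferences and in a metric setting modeled on taxicab convexity.

In ordinary $k$-set agreement \cite{chaudhuri} every decision must be an input, and $t$ faults force $t+1$ different decisions \cite{bg,hs,sz}. Unanimity also permits compromises that nobody proposed. The basic question is how much disagreement these compromises remove, and in particular whether the number of outcomes can be bounded independently of $t$.

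We answer this question for the spatial model of voting \cite{spatial}. There are $d$ issues, each voter has an ideal point in $d$-dimensional space, and nearer alternatives are preferred. Unanimity then says that decisions lie in the convex hull of the correct ideal points, which is the validity condition of multidimensional agreement \cite{mhvg}. Unanimity on one issue at a time gives the taxicab hull. We prove the following.

\begin{enumerate}
\item Theorem \ref{Thm:main} gives the least achievable $k$ when ideal points have coordinates in any subfield of $\R$, provided $n>(d+2)t$, or $n>3t$ for the taxicab hull. The algorithms tolerate Byzantine faults. The impossibilities need only crashes and hold for every $n>t$. The principal cases are these:
\[
\begin{array}{l|l|l}
\text{ideal points}&\text{deterministic algorithms}&\text{least }k\\ \hline
\Q^d&\text{all}&\min\{t+1,\ d+2\}\\
\R^d&\text{Borel}&\min\{t+1,\ 2d+2\}\\
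\R^d&\text{all}&\min\{t+1,\ d+2+\min\{s,d\}\},\quad 2^{\aleph_0}=\aleph_s.
\end{array}
\]

\item Consequently, the solvability of a natural agreement task can be independent of the axioms of set theory. For $t\ge5$ and $n>4t$, the task of deciding at most five points of the real plane, inside the hull of the correct inputs, is solvable if and only if the continuum hypothesis holds (Corollary \ref{Cor:CH}).

\item For arbitrary finite input and output domains, as allowed in \cite{wmp}, there is no computable characterization. If inputs may contain ties and $n$ is part of the instance, solvability is undecidable already for $k=3$, $t=4$, and five possible output rankings (Theorem \ref{Thm:undecidable}).
\end{enumerate}

The first two results use a countably infinite set of alternatives, whereas \cite{wmp} assumes a finite one. As is customary in distributed computability, local computation is unrestricted. The algorithm obtained from the continuum hypothesis uses a well-ordering of $\R$ and cannot be made Borel. The first two rows of the table do not depend on the size of the continuum.

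Section \ref{Sec:Background} fixes the model and the standard tools. Section \ref{Sec:Init} reduces the design of algorithms to the construction of certain continuous maps, which Section \ref{Sec:Roundings} supplies. Section \ref{Sec:Imposs} contains the matching impossibility and the main theorem. Section \ref{Sec:Finite} treats finite domains, and Section \ref{Sec:Related} discusses earlier work and the origins of our techniques.

\section{Background}\label{Sec:Background}

We work in ZFC, and write $[n]\triangleq\{1,\dots,n\}$ and $a_+\triangleq\max\{a,0\}$.

\subsection{Preferences and Algorithms}

A \emph{preference} on a set $X$ of alternatives is a complete transitive relation $R$, with strict part $\succ_R$. The set of preferences is $P(X)$, and the set of those without ties is $L(X)$.

Processes $p_1,\dots,p_n$ communicate over reliable authenticated channels with finite but unbounded delays. At most $t$ of them are faulty, where $1\le t<n$. An \emph{algorithm} consists of deterministic state machines with arbitrary transition functions. In one step, a process receives at most one message, changes state, and sends finitely many messages. A message may contain an input. Every correct process must decide after finitely many steps, and may continue to take part afterwards.

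\begin{definition}[$k$-Set Preference Aggregation \cite{wmp}]\label{Def:task}
Let $W_I,W_O\subseteq P(X)$. Processes have inputs in $W_I$ and decide in $W_O$, subject to two conditions.
\begin{itemize}
\item Agreement. The correct processes decide at most $k$ distinct preferences.
\item Unanimity. If $a\succ b$ in the input of every correct process, then $a\succ b$ in the decision of every correct process.
\end{itemize}
\end{definition}

Any finite execution with crashes is a prefix of a fault-free execution. Hence at most $k$ values are decided in it, and they respect every strict comparison shared by all the inputs.

\begin{definition}[Spatial Tasks]\label{Def:spatial}
Let $d\ge1$ and $X=\Q^d$. The preference with \emph{ideal point} $w\in\R^d$ has $a\succ b$ exactly when $\|a-w\|_2<\|b-w\|_2$. For a subfield $\K\subseteq\R$, the \emph{spatial $k$-set task on $\K^d$} is $k$-set preference aggregation in which $W_I=W_O$ is the set of preferences with ideal point in $\K^d$. The \emph{issue-wise $k$-set task} requires unanimity only for pairs $a,b$ that differ in a single coordinate.
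\end{definition}

A \emph{schedule} is a finite sequence of steps. Each step names a process and the message it receives, if any, by sender and sequence number. There are countably many schedules, and every finite execution with crashes is determined by its schedule and its input vector.

\begin{definition}[Borel Algorithm]
An algorithm for ideal points in $\R^d$ is \emph{Borel} if, for every schedule and every process, the ideal point decided by that process is a Borel function of the input vector. The function takes a special value if the process has not decided or the schedule is not applicable.
\end{definition}

\subsection{Topological Tools}

For a set $S$, let $\Delta(S)$ be the set of finitely supported probability vectors on $S$, and let $[w]$ be the point mass at $w$. This is the simplicial complex whose simplices are the nonempty finite subsets of $S$. Its skeleton $\skel^j\Delta(S)$ consists of the vectors with at most $j+1$ nonzero entries. A map between such complexes is continuous if it maps each simplex continuously into some finite subcomplex. We write $C_j(S)$ for the group of simplicial $j$-chains. A chain is \emph{supported in} a set if all vertices of its simplices lie in that set.

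Besides textbook algebraic topology \cite{hatcher}, we use four known results.

\begin{fact}[Acyclic Carriers \cite{munkres}]\label{Fact:carrier}
Let $\Phi$ assign a nonempty subset of $S$ to each simplex of a complex, monotonically under inclusion. Let $\varphi,\psi$ be augmentation-preserving chain maps from that complex to $C_*(S)$, with $\varphi(\sigma)$ and $\psi(\sigma)$ supported in $\Phi(\sigma)$ for all $\sigma$. Then $\varphi-\psi=\partial h+h\partial$ for some $h$ with $h(\sigma)$ supported in $\Phi(\sigma)$ for all $\sigma$.
\end{fact}

\begin{fact}[Covering Dimension \cite{engelking}]\label{Fact:cover}
Let $(U_y)_{y\in S}$ be an open cover of a space $M$ homeomorphic to $\R^e$. There is a locally finite partition of unity $\gamma:M\to\skel^e\Delta(S)$ such that $\gamma(z)_y>0$ implies $z\in U_y$.
\end{fact}

\begin{fact}[BG Simulation \cite{bg,bglr}]\label{Fact:BG}
Any number of simulators sharing read/write registers can jointly simulate an execution of an $n$-process asynchronous algorithm. Each simulated process receives the input of some participating simulator, and each simulator that stops blocks at most one simulated process.
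\end{fact}

The simulation only copies input values, so the set of possible inputs may be infinite. The last result is needed only for finite tasks. A \emph{colorless task} consists of finite complexes $\mathcal I,\mathcal O$ and a monotone assignment of a subcomplex $\Phi(\sigma)\subseteq\mathcal O$ to each simplex $\sigma$ of $\mathcal I$. When the inputs form $\sigma$, the decisions must form a simplex of $\Phi(\sigma)$. A map is \emph{carried} by $\Phi$ if it sends each $\sigma$ into $\Phi(\sigma)$.

\begin{fact}[Asynchronous Computability \cite{hs,hkr}]\label{Fact:ACT}
Consider a colorless task.
\begin{enumerate}
\item If $\dim\mathcal I\le k$ and $k+1$ processes solve it wait-free with registers, then there is a carried simplicial map from a subdivision of $\mathcal I$ to $\mathcal O$.
\item If $n>2t$, it is solvable by asynchronous message passing with $t$ crashes if and only if there is a carried continuous map $\skel^t\mathcal I\to\mathcal O$.
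\end{enumerate}
\end{fact}

\section{Initial Observations}\label{Sec:Init}

Until the end of Section \ref{Sec:Imposs}, fix a subfield $\K\subseteq\R$ and put $W\triangleq\K^d$. For a nonempty finite set $\sigma\subseteq\R^d$, let $\conv\sigma$ and $\aff\sigma$ be its convex and affine hulls in $\R^d$. Let $\bx\sigma$ be the smallest axis-parallel box containing it. This is its hull in the taxicab metric, where a set is convex if it contains all geodesics between its points.

\begin{observation}\label{Obs:hull}
Let $\sigma$ be the set of ideal points of the correct processes. An ideal point $w$ satisfies unanimity if and only if $w\in\conv\sigma$. It satisfies issue-wise unanimity if and only if $w\in\bx\sigma$.
\end{observation}
\begin{proof}
For distinct $a,b\in\Q^d$, the ideal points with $a\succ b$ form a rational open half-space. Every rational open half-space $\{z:\langle v,z-p\rangle>0\}$ arises in this way, from $a=p+v$ and $b=p-v$. A compact convex set is the intersection of the rational open half-spaces containing it. Pairs that differ in one coordinate give exactly the axis-parallel ones among these half-spaces.
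\end{proof}

In particular, distinct ideal points give distinct preferences, and we identify the two. Our algorithms approximately agree on a probability vector over valid points, and then round it using a map of the following kind.

\begin{definition}[Rounding]
A continuous map $f$ from $\Delta(W)$, or from one of its skeleta, to $\Delta(W)$ is \emph{valid} if $\supp f(\lambda)\subseteq\conv(\supp\lambda)$ for all $\lambda$. It is a \emph{$k$-rounding} if moreover $|\supp f(\lambda)|\le k$ for all $\lambda$.
\end{definition}

A simple valid map is the \emph{truncation} $\rho$, where $\rho(\lambda)$ is the probability vector proportional to
\[
\Big(\big(\lambda_w-\tfrac12\|\lambda\|_\infty\big)_+\Big)_{w\in W}.
\]
It lets a process ignore points of small weight that it has not heard about. We call $f$ Borel if the points and weights of $f(\lambda)$ are Borel functions of the points and weights of $\lambda$.

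\begin{proposition}\label{Prop:algorithm}
Suppose that $k>t$, or that there is a $k$-rounding $f$ on $\skel^{n-1}\Delta(W)$. Then, despite $t$ Byzantine faults, the spatial $k$-set task is solvable if $n>(d+2)t$, and the issue-wise task is solvable if $n>3t$. For $\K=\R$, the algorithm is Borel if $k>t$ or $f$ is Borel.
\end{proposition}
\begin{proof}
We first assign a \emph{safe point} in $W$ to the values announced by any $n-t$ processes, following \cite{mhvg}. For the spatial task, intersect the convex hulls of all subfamilies of $n-2t$ values. Any $d+1$ of these subfamilies share a member, since $n-t>(d+1)t$. By Helly's theorem the intersection is a nonempty polytope. It is defined over $\K$, so its lexicographically least point lies in $W$; take that point. For the issue-wise task, take the $(t+1)$-st smallest value in each coordinate. In both cases the safe point lies in the required hull of the correct inputs.

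All messages are sent by reliable broadcast \cite{bracha}, which is available because $n>3t$. For each sender and round, the correct processes deliver at most one message, and it is the same for all of them. They all deliver it if one of them does, and they all deliver the message of a correct sender.

In round $0$, each process broadcasts its input. In round $r\ge1$, it waits until it has accepted $n-t$ messages of round $r-1$, and broadcasts the set $J$ of their senders. A delivered message of round $0$ is accepted if it lies in $W$. A delivered set $J$ of round $r$ is accepted once $|J|=n-t$ and the round $r-1$ messages of all members of $J$ are accepted. A message accepted by one correct process is eventually accepted by all, so every correct process completes every round.

An accepted round $1$ message of $p_j$ determines a safe point $y_j$. Let $Y$ be the set of these points, so $|Y|\le n$. If $k>t$, each process decides $y_j$ for the least $j$ in its own round $2$ set. Then $j\le t+1$, and we are done.

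Otherwise, put $\lambda_j^1\triangleq[y_j]$. For an accepted message $J$ of $p_j$ in round $r\ge2$, let $\lambda_j^r$ be the average of the $\lambda_l^{r-1}$ with $l\in J$. Two such averages differ in at most $t$ of their $n-t$ terms. Each round therefore multiplies the $\ell_1$-diameter of the accepted vectors by at most $t/(n-t)<1/2$. Their convex hulls are nested, so there is $\lambda^\infty\in\Delta(Y)$ with
\[
\|\lambda_j^r-\lambda^\infty\|_1\le2^{2-r}\qquad\text{for every accepted }\lambda_j^r.
\]

Let $g\triangleq f\circ\rho$. In each round $r$ with $2^r\ge4n$, an undecided process $p_i$ sets $\lambda=\lambda_i^r$ and looks for a point $w$ such that
\begin{equation}\label{Eq:test}
g(\mu)_w\ge\frac1{2k}\qquad\text{for all }\mu\in\Delta(\supp\lambda)\text{ with }\|\mu-\lambda\|_1<2^{4-r}.
\end{equation}
Only the points of $\supp g(\lambda)$ can qualify. If any does, $p_i$ decides the lexicographically least one.

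Some $w$ has $g(\lambda^\infty)_w\ge1/k$. Since $g$ is continuous on $\Delta(Y)$, this $w$ satisfies \eqref{Eq:test} for all large $r$. Hence every correct process decides.

Suppose $p_i$ decides $w$ in round $r$. The mass $\eta$ of $\lambda^\infty$ outside $\supp\lambda$ satisfies $\eta\le2^{1-r}\le\frac1{2n}\le\frac12\|\lambda^\infty\|_\infty$. Let $\mu$ be $\lambda^\infty$ conditioned on $\supp\lambda$. Then $\rho(\mu)=\rho(\lambda^\infty)$, and $\|\mu-\lambda\|_1\le2\eta+2^{2-r}<2^{4-r}$. By \eqref{Eq:test}, $w\in\supp g(\lambda^\infty)$. This set has at most $k$ points and lies in $\conv Y$, which proves agreement and unanimity.

Finally, safe points are semialgebraic functions of the inputs, and by continuity it suffices to check \eqref{Eq:test} for vectors $\mu$ with rational weights. So the algorithm is Borel in the stated cases.
\end{proof}

\section{Roundings for Spatial Preferences}\label{Sec:Roundings}

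We construct three roundings. Write $x(\lambda)\triangleq\sum_w\lambda_w w\in\R^d$ for the mean of $\lambda$.

The first construction records the mean, a precision, and a flag of affine subspaces. These account for $d$, $1$, and $d$ dimensions, respectively. The subspaces are needed because the hull of the inputs may have empty interior.

\begin{proposition}\label{Prop:explicit}
There is a $(2d+2)$-rounding on $\Delta(W)$. For $\K=\R$ it is Borel.
\end{proposition}
\begin{proof}
Let $\pi_F$ be the orthogonal projection onto an affine subspace $F$. For each nonempty finite $\sigma\subseteq W$, define
\begin{align*}
m_\sigma(\lambda)&\triangleq\min\big\{1,\ \dist\big(\pi_{\aff\sigma}(x(\lambda)),\ \aff\sigma\setminus\conv\sigma\big)\big\},\\
a_\sigma(\lambda)&\triangleq m_\sigma(\lambda)\cdot\Big(\min_{w\in\sigma}\lambda_w-\max_{w\notin\sigma}\lambda_w\Big)_+,
\end{align*}
where the distance to the empty set is infinite. If $a_\sigma(\lambda)>0$, then $\sigma$ is an upper level set of $\lambda$ contained in $\supp\lambda$. These sets form a chain, so they have at most $d+1$ distinct affine hulls. For $\sigma=\supp\lambda$, the mean lies in the relative interior of $\conv\sigma$. Hence $a(\lambda)\triangleq\max_\sigma a_\sigma(\lambda)$ is positive.

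Let $\beta(\lambda)$ be the probability vector on affine subspaces that gives $F$ a weight proportional to
\[
\sum_{\sigma:\ \aff\sigma=F}\big(a_\sigma(\lambda)-\tfrac12a(\lambda)\big)_+.
\]
It is supported on a chain of at most $d+1$ subspaces.

The sets $U_y\triangleq\{(x,a):\|x-y\|_2<a/2\}$, for $y\in\Q^d$, form an open cover of $\R^d\times(0,\infty)$. Take $\gamma$ from Fact \ref{Fact:cover}. Then $\gamma(x(\lambda),a(\lambda))$ is supported on at most $d+2$ rational points.

Cut $[0,1]$ into consecutive intervals $I_F$ of lengths $\beta(\lambda)_F$, in order of increasing dimension. Cut it also into intervals $I'_y$ of lengths $\gamma(x(\lambda),a(\lambda))_y$, following a fixed enumeration of $\Q^d$. Define
\[
f(\lambda)\triangleq\sum_{F,y}|I_F\cap I'_y|\cdot[\pi_F(y)].
\]
There are at most $d+(d+1)$ interior cut points, so at most $2d+2$ terms are nonzero. Each $\pi_F(y)$ lies in $W$, because it is computed from points of $W$ by field operations.

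Suppose the term $(F,y)$ is nonzero. Then some $\sigma\subseteq\supp\lambda$ with $\aff\sigma=F$ satisfies
\[
m_\sigma(\lambda)\ge a_\sigma(\lambda)>\tfrac12a(\lambda)>\|y-x(\lambda)\|_2\ge\|\pi_F(y)-\pi_F(x(\lambda))\|_2.
\]
By the definition of $m_\sigma$, we get $\pi_F(y)\in\conv\sigma$, as validity requires.

On a fixed simplex $\Delta(\tau)$, only subsets $\sigma\subseteq\tau$ occur. Only finitely many $y$ occur as well, since $(x(\lambda),a(\lambda))$ ranges over a compact set. Order the finitely many subspaces in any way that refines dimension. The endpoints of all the intervals are then continuous in $\lambda$, and hence so is $f$. All operations used above are Borel in the points and weights of $\lambda$.
\end{proof}

Over a countable field, a single parameter can bound both the precision and the list of relevant polytopes.

\begin{proposition}\label{Prop:countable}
If $\K$ is countable, there is a $(d+2)$-rounding on $\Delta(W)$.
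\end{proposition}
\begin{proof}
Enumerate $W=\{w_1,w_2,\dots\}$. For $y\in W$, let $U_y$ be the set of $(x,u)\in\R^d\times\R$ such that every nonempty $\sigma\subseteq\{w_i:i\le u\}$ with $x\in\conv\sigma$ also has $y\in\conv\sigma$. The complement of $U_y$ is a locally finite union of closed sets of the form $\conv\sigma\times[i,\infty)$, so $U_y$ is open. If finitely many polytopes defined over $\K$ intersect, then their intersection has a vertex in $W$. So the sets $U_y$ cover $\R^{d+1}$.

Take $\gamma$ from Fact \ref{Fact:cover}, and put
\[
u(\lambda)\triangleq\frac2{\|\lambda\|_\infty}\sum_i i\,\lambda_{w_i},\qquad f(\lambda)\triangleq\gamma\big(x(\rho(\lambda)),\,u(\lambda)\big).
\]
This map is continuous, and its values have at most $d+2$ nonzero entries. Every $w_i\in\supp\rho(\lambda)$ has $i\le u(\lambda)$. Taking $\sigma=\supp\rho(\lambda)$ in the definition of $U_y$ shows that $f$ is valid.
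\end{proof}

We next show that each step up in cardinality costs at most one more value. Fix an integer $D\ge2$, and use integer coefficients for the rest of this section.

\begin{definition}[Local Cochain]
Let $\F$ be a subfield of $\K$. A \emph{local $j$-cochain over $\F$} is a homomorphism $c$ from $C_j(\F^d)$ to the group of $D$-cycles in $C_D(W)$, such that $c(\sigma)$ is supported in $\conv\sigma$ for every oriented simplex $\sigma$. It is a \emph{cocycle} if $c\partial=0$.
\end{definition}

If $c$ is local, then so is $c\partial$.

\begin{lemma}\label{Lem:cochain}
Let $q\ge0$ be an integer, $|\F|\le\aleph_q$, and $j\ge d+q+2$. Every local $j$-cocycle $c$ over $\F$ equals $b\partial$ for some local $(j-1)$-cochain $b$ over $\F$.
\end{lemma}
\begin{proof}
We use induction on $q$. For $q=0$, Proposition \ref{Prop:countable} gives a map on $\Delta(\F^d)$ that sends each simplex $\sigma$ into the subcomplex $\skel^{d+1}\Delta(\F^d\cap\conv\sigma)$. Apply cellular approximation one skeleton at a time, keeping each simplex inside its subcomplex. The result induces an augmentation-preserving chain map $\psi$ that vanishes in degrees at least $d+2$, with $\psi(\sigma)$ supported in $\F^d\cap\conv\sigma$. By Fact \ref{Fact:carrier}, $\mathrm{id}-\psi=\partial h+h\partial$, where $h(\sigma)$ is supported in the same set. Thus $c=(ch)\partial$. The cochain $ch$ is local, since every simplex of $h(\sigma)$ has its hull inside $\conv\sigma$.

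For $q\ge1$, write $\F$ as the union of a well-ordered increasing chain of subfields $\F_\alpha$ of cardinality at most $\aleph_{q-1}$, taking unions at limit ordinals. We construct local cochains $b_\alpha$ over $\F_\alpha$, each extending the earlier ones, with $b_\alpha\partial=c$ over $\F_\alpha$. The induction hypothesis gives $b_0$, and at limit ordinals we take the union.

At a successor, the induction hypothesis gives a local $b'$ with $b'\partial=c$ over $\F_{\alpha+1}$. Over $\F_\alpha$, the difference $b'-b_\alpha$ is a local cocycle of degree $j-1\ge d+(q-1)+2$. It therefore equals $e\partial$ for a local cochain $e$. Extend $e$ by zero to the remaining simplices of $\Delta(\F_{\alpha+1}^d)$, and set $b_{\alpha+1}\triangleq b'-e\partial$. This extends $b_\alpha$ and satisfies $b_{\alpha+1}\partial=c$. The union of all the $b_\alpha$ is the required $b$.
\end{proof}

\begin{proposition}\label{Prop:aleph}
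If $|\K|=\aleph_s$ with $s$ finite, then every skeleton of $\Delta(W)$ has a $(d+s+2)$-rounding.
\end{proposition}
\begin{proof}
Take $D\triangleq d+s+1\ge2$. The boundary map on $C_{D+1}(W)$ is a local $(D+1)$-cocycle. By Lemma \ref{Lem:cochain}, there is a local $D$-cochain $b$ with $\partial\sigma=b(\partial\sigma)$ for every $(D+1)$-simplex $\sigma$.

For any simplex $\sigma$, let $Y_\sigma\triangleq\skel^D\Delta(W\cap\conv\sigma)$. This complex is $(D-1)$-connected. By the Hurewicz theorem, $\pi_D(Y_\sigma)$ is the group of $D$-cycles supported in $\conv\sigma$.

Define $f_D$ to be the identity on the $(D-1)$-skeleton. On each $D$-simplex $\tau$, let it be the inclusion into $Y_\tau$, modified in the interior by a sphere representing $-b(\tau)$. On the boundary of a $(D+1)$-simplex $\sigma$, the map $f_D$ then represents $\partial\sigma-b(\partial\sigma)=0$ in $\pi_D(Y_\sigma)$. So it extends over $\sigma$ inside $Y_\sigma$. We obtain a valid map $f_D:\skel^{D+1}\Delta(W)\to\skel^D\Delta(W)$.

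Any valid map $f_j:\skel^{j+1}\Delta(W)\to\skel^j\Delta(W)$ extends to a valid map $f_{j+1}$ one dimension higher. Indeed, for a $(j+2)$-simplex $\sigma$ with barycenter $\hat\sigma$ and a chosen vertex $v$, set
\[
f_{j+1}\big((1-u)\lambda+u\hat\sigma\big)\triangleq(1-u)f_j(\lambda)+u[v]\qquad(\lambda\in\partial\sigma,\ 0\le u\le1).
\]
Compositions of valid maps are valid. Hence $f_D\circ\dots\circ f_{N-1}$ is a $(D+1)$-rounding on the $N$-skeleton for every $N>D$, and it restricts to the smaller skeleta.
\end{proof}

\section{Arrovian Impossibilities and the Exact Threshold}\label{Sec:Imposs}

We now show that the bounds of Section \ref{Sec:Roundings} are optimal, even for the issue-wise task with crash faults. Chains in this section have coefficients in $\Z/2$. The first step summarizes an algorithm by one chain map that is coherent across all of the infinitely many inputs.

\begin{lemma}\label{Lem:chain}
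Suppose an algorithm $A$ solves the issue-wise $k$-set task on $W$ with $k\le t$. Then there are finite sets $\Out(\sigma)\subseteq W\cap\bx\sigma$, monotone in the nonempty finite set $\sigma\subseteq W$, and a chain map $\varphi:C_j(W)\to C_j(W)$ for $0\le j\le k$, such that:
\begin{enumerate}
\item every point of $\Out(\sigma)$ is decided in a finite execution of $A$ with all inputs in $\sigma$;
\item $\varphi(\sigma)$ is supported in $\Out(\sigma)$;
\item $\varphi$ is the identity in degree $0$ and is zero in degree $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k+1$ simulators run $A$ as in Fact \ref{Fact:BG}. Each outputs the first simulated decision that it sees, and stops. From the point of view of a simulator that keeps running, at most $k\le t$ simulated processes are blocked. So this is a wait-free algorithm $B$.

Let $\Out(\sigma)$ be the set of values output by $B$ in executions with inputs in $\sigma$. For each of the finitely many such input vectors, the execution tree is finitely branching and has no infinite path. By K\"onig's lemma, $\Out(\sigma)$ is finite. Monotonicity and (1) are clear. A simulated execution extends to a fault-free execution of $A$ with inputs in $\sigma$. Hence $\Out(\sigma)\subseteq\bx\sigma$, and $B$ outputs at most $k$ values in each execution.

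For finite $V\subseteq W$, it follows that $B$ solves the colorless task on $\skel^k\Delta(V)$ given by $\Phi(\sigma)=\skel^{k-1}\Delta(\Out(\sigma))$. Fact \ref{Fact:ACT}(1) gives a subdivision and a carried simplicial map. Subdividing and then applying this map gives a chain map on $\skel^k\Delta(V)$ that satisfies (2). It satisfies (3) because $\Out(\{w\})=\{w\}$ and the output complex has no $k$-simplices.

For each simplex $\sigma$, only finitely many chains over $\Z/2$ are supported in $\Out(\sigma)$. Each condition on $\varphi$ involves finitely many simplices, and we have just shown that any finitely many conditions can be met together. By Tychonoff's theorem, they can all be met.
\end{proof}

An algorithm can produce only countably many numbers from a countable supply of inputs. In a large field, it therefore cannot guess a typical coordinate that no process holds.

\begin{definition}[Free Tuple]
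For $S\subseteq\K$, let $\Dec(S)$ consist of $S\cup\Q$ and all coordinates of points decided in finite executions of $A$ with inputs in $(S\cup\Q)^d$. A tuple $(r_1,\dots,r_q)\in\K^q$ is \emph{free for $A$} if $r_i\notin\Dec(\{r_j:j\ne i\})$ for every $i\in[q]$. The empty tuple is free.
\end{definition}

\begin{lemma}\label{Lem:free}
A free $q$-tuple exists if $|\K|\ge\aleph_q$. It also exists, for every $q$, if $\K=\R$ and $A$ is Borel.
\end{lemma}
\begin{proof}
The first claim is Kuratowski's argument \cite{kuratowski}. The operator $\Dec$ is monotone, and $|\Dec(S)|\le|S|+\aleph_0$ because there are countably many schedules. Choose $S_i\subseteq\K$ of cardinality $\aleph_i$ for $i\in[q]$. For $i=q,q-1,\dots,1$, pick
\[
r_i\in S_i\setminus\Dec\big(S_1\cup\dots\cup S_{i-1}\cup\{r_{i+1},\dots,r_q\}\big).
\]
The removed set has cardinality at most $\aleph_{i-1}$, so this is possible. The resulting tuple is free.

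If $A$ is Borel, the tuples that violate the condition at index $i$ lie on countably many graphs of Borel functions expressing $r_i$ in terms of the other entries. By Fubini's theorem they form a null set. So almost every tuple is free.
\end{proof}

The next lemma is the heart of the impossibility. Each coordinate contributes one dimension to an obstruction, and each free entry contributes a second. Shrinking the inputs toward a point contributes the last one.

\begin{lemma}\label{Lem:lower}
Suppose $A$ solves the issue-wise $k$-set task on $W$ with $k\le t$, and has a free $q$-tuple with $q\le d$. Then $k\ge d+q+2$.
\end{lemma}
\begin{proof}
Take $\Out$ and $\varphi$ from Lemma \ref{Lem:chain}. If $k=1$, then every edge $\sigma$ has $\partial\sigma=\varphi(\partial\sigma)=\partial\varphi(\sigma)=0$, which is false. So suppose for contradiction that $e\triangleq k-1$ satisfies $1\le e\le d+q$.

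Extend the free tuple by zeros to a point $r=(r_1,\dots,r_d)$. Write $e=e_1+\dots+e_d$ with $e_i\in\{0,1,2\}$, and with $e_i\le1$ for $i>q$. Divide the $i$-th coordinate axis into $e_i+1$ \emph{classes}:
\[
\begin{array}{ll}
\R&\text{if }e_i=0,\\
(-\infty,r_i],\ (r_i,\infty)&\text{if }e_i=1,\\
(-\infty,r_i),\ \{r_i\},\ (r_i,\infty)&\text{if }e_i=2.
\end{array}
\]
Call a simplex of $\Delta(W)$ \emph{full} if, for every $i$, the $i$-th coordinates of its vertices meet every class. The other simplices form a subcomplex $U$. Let $W'\triangleq\prod_i(\Q\cup\{r_i\})$. We claim that
\begin{equation}\label{Eq:closed}
\text{if }\sigma\subseteq W'\text{ is not full, then }\sigma\cup\Out(\sigma)\text{ is not full.}
\end{equation}
If $\sigma$ misses a class that is a half-line, then so does $\bx\sigma$. If $\sigma$ misses the class $\{r_i\}$, then $i\le q$ and all coordinates of $\sigma$ lie in $\Q\cup\{r_j:j\in[q],\,j\ne i\}$. By freeness, no point of $\Out(\sigma)$ has $r_i$ as a coordinate. This proves \eqref{Eq:closed}.

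Let $P$ be the product of $d$ simplices, where the vertices of the $i$-th factor are the classes of coordinate $i$. It is a polytope of dimension $e$. Sending a point of $W$ to its tuple of classes, and extending affinely, gives a map of pairs
\[
\chi:(\Delta(W),U)\to(P,\partial P).
\]
Fix a triangulation of $P$ without new vertices, and let $z$ be the sum of its $e$-simplices. Each simplex of $\partial z$ lies in a facet of $P$, so it misses some class.

For every integer $j\ge1$ and every class of coordinate $i$, choose a representative in $\Q\cup\{r_i\}$ within distance $1/j$ of $r_i$. These choices define a simplicial map $\iota_j$ from the triangulation to $\Delta(W')$, and $\chi\iota_j$ is the identity. Put $z_j\triangleq\iota_j(z)$. Then $z_j$ is a cycle relative to $U$. Its class in $H_e(\Delta(W),U)$ is nonzero, since $\chi$ sends it to the fundamental class of $(P,\partial P)$.

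\emph{The chain $\varphi(z_1)$ contains a full simplex.} Apply Fact \ref{Fact:carrier} to $\varphi$ and the inclusion of the $k$-skeleton, with $\Phi(\sigma)=\sigma\cup\Out(\sigma)$. This gives
\[
\varphi(z_1)=z_1+\partial h(z_1)+h(\partial z_1).
\]
By \eqref{Eq:closed}, the last term is a chain of $U$. So $\varphi(z_1)$ represents the same nonzero relative class as $z_1$, and contains a full $e$-simplex $\tau$.

\emph{Every $\varphi(z_j)$ contains $\tau$.} Apply Fact \ref{Fact:carrier} to $\iota_1$ and $\iota_j$, with $\Phi(\nu)=\iota_1(\nu)\cup\iota_j(\nu)$. This gives
\[
z_1+z_j=\partial h'(z)+h'(\partial z).
\]
The chain $h'(z)$ has degree $k$, so $\varphi(\partial h'(z))=\partial\varphi(h'(z))=0$. The simplices of $h'(\partial z)$ lie in $W'$ and are not full, so $\varphi(h'(\partial z))$ is a chain of $U$ by \eqref{Eq:closed}. Hence $\varphi(z_1)$ and $\varphi(z_j)$ contain the same full simplices.

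All vertices of $z_j$ lie within $1/j$ of $r$ in every coordinate. Since $\Out(\sigma)\subseteq\bx\sigma$, so do all vertices of $\varphi(z_j)$. Letting $j\to\infty$ gives $\tau\subseteq\{r\}$. But $\tau$ has $e+1\ge2$ vertices, a contradiction.
\end{proof}

\begin{theorem}[Main]\label{Thm:main}
Let $\K\subseteq\R$ be a field of cardinality $\aleph_s$, where $s$ is any ordinal. Let $d\ge1$ and $1\le t<n$, and put
\[
\kappa\triangleq d+2+\min\{s,d\}.
\]
\begin{enumerate}
\item If $k<\min\{t+1,\kappa\}$, then neither the spatial nor the issue-wise $k$-set task on $\K^d$ is solvable asynchronously with $t$ crash faults.
\item If $k\ge\min\{t+1,\kappa\}$, then, despite $t$ Byzantine faults, the spatial task is solvable when $n>(d+2)t$, and the issue-wise task is solvable when $n>3t$.
\end{enumerate}
For $\K=\R$ and Borel algorithms, both statements hold with $\kappa=2d+2$.
\end{theorem}
\begin{proof}
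An algorithm for the spatial task also solves the issue-wise task. Lemma \ref{Lem:free} gives a free tuple of length $\min\{s,d\}$, or of length $d$ in the Borel case. So (1) follows from Lemma \ref{Lem:lower}.

A $\kappa$-rounding on $\skel^{n-1}\Delta(W)$ is given by Proposition \ref{Prop:explicit} if $s\ge d$ or in the Borel case, and by Proposition \ref{Prop:aleph} otherwise. So (2) follows from Proposition \ref{Prop:algorithm}.
\end{proof}

The choice of field matters even for a single issue.

\begin{corollary}[One Issue]
Let $t\ge3$ and $n>3t$, and require decisions to lie between the least and the greatest correct input. The least achievable number of decisions is three over $\Q$ and four over $\R$.
\end{corollary}
\begin{proof}
Take $d=1$. Then $s=0$ for $\Q$, and $s\ge1$ for $\R$.
\end{proof}

\begin{corollary}[Continuum Hypothesis]\label{Cor:CH}
Let $1\le j<d$, $k=d+2+j$, $t\ge k$, and $n>(d+2)t$. The spatial $k$-set task on $\R^d$ is solvable if and only if $2^{\aleph_0}\le\aleph_j$. In particular, for $t\ge5$ and $n>4t$, the spatial $5$-set task on $\R^2$ is solvable if and only if the continuum hypothesis holds. If ZFC is consistent, it neither proves nor refutes that this task is solvable.
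\end{corollary}
\begin{proof}
Write $2^{\aleph_0}=\aleph_s$. By Theorem \ref{Thm:main}, the task is solvable exactly when $j\ge\min\{s,d\}$, that is, when $s\le j$. Take $d=2$ and $j=1$ for the second statement. The last follows from the theorems of G\"odel and Cohen \cite{jech}.
\end{proof}

\section{Undecidability on Finite Domains}\label{Sec:Finite}

We return to Definition \ref{Def:task} with finitely many alternatives. Unanimity can express any monotone validity condition, as the next lemma shows. Let $O\triangleq\{0,1,2,a,b\}$ and $Y\triangleq\skel^2\Delta(O)$.

\begin{lemma}\label{Lem:encode}
Let $I$ be finite, and let $V$ be a monotone map from nonempty subsets of $I$ to nonempty subsets of $O$ that takes every singleton as a value. One can compute a finite set $X$, domains $W_I\subseteq P(X)$ and $W_O\subseteq L(X)$ with $|W_O|=5$, and a number $n$, for which the following are equivalent:
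\begin{enumerate}
\item $3$-set preference aggregation is solvable by $n$ asynchronous processes with $4$ crashes;
\item some continuous map $\skel^4\Delta(I)\to Y$ sends each simplex $\sigma$ into $\skel^2\Delta(V(\sigma))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take two alternatives $u_\sigma,v_\sigma$ for each nonempty $\sigma\subseteq I$. All preferences rank these pairs in one fixed order, and differ only within pairs. The input preference of $i\in I$ has $u_\sigma\succ v_\sigma$ if $i\in\sigma$, and a tie otherwise. The output preference of $o\in O$ has $u_\sigma\succ v_\sigma$ if $o\in V(\sigma)$, and $v_\sigma\succ u_\sigma$ otherwise. The input preferences are distinct, and so are the five output preferences.

If the correct inputs form $\tau$, then unanimity allows exactly the outputs in $\bigcap_{\sigma\supseteq\tau}V(\sigma)=V(\tau)$. Let $n\triangleq4|I|+5$. Then (1) implies (2) by Fact \ref{Fact:ACT}(2). Conversely, let each process collect $n-4$ inputs and adopt one that occurs at least five times. Every adopted value is the input of a correct process. Running the algorithm of Fact \ref{Fact:ACT}(2) on the adopted values solves the task.
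\end{proof}

\begin{theorem}[Finite Domains]\label{Thm:undecidable}
Given a finite set $X$, domains $W_I\subseteq P(X)$ and $W_O\subseteq L(X)$ with $|W_O|=5$, and a number $n$, it is undecidable whether $n$ asynchronous processes can solve $3$-set preference aggregation with $4$ crash faults.
\end{theorem}
\begin{proof}
It is undecidable whether a system with integer coefficients
\begin{equation}\label{Eq:bilinear}
\sum_{i,j=0}^p c^\ell_{ij}x_iy_j=0\qquad(\ell\in[N])
\end{equation}
has an integer solution with $x_0=y_0=1$. Indeed, the equations $x_iy_0=x_0y_i$ force $x=y$, and every Diophantine equation reduces to a quadratic system. So this follows from the unsolvability of Hilbert's tenth problem \cite{matiyasevich}. Given \eqref{Eq:bilinear}, we construct a map $V$ for Lemma \ref{Lem:encode}. Cohomology has integer coefficients.

\emph{The construction.} Let $T$ be the triangle $012$ of $Y$, and let $S=\partial T$. Let $\Gamma$ be a wedge of $p+1$ copies of $S$. Denote the circles of the two summands of $\Gamma\vee\Gamma$ by $\mu_0,\dots,\mu_p$ and $\nu_0,\dots,\nu_p$. Form $E$ by attaching, for each $\ell$, a $2$-cell along the product of commutators $\prod_{i,j}[\mu_i,\nu_j]^{c^\ell_{ij}}$.

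The inclusion $\Gamma\vee\Gamma\to\Gamma\times\Gamma$ extends to a map $(\alpha,\beta):E\to\Gamma\times\Gamma$ under which cell $\ell$ covers the torus $\mu_i\times\nu_j$ with degree $c^\ell_{ij}$. Since $H^2(E)=\Z^N$, classes $x,y\in H^1(\Gamma)=\Z^{p+1}$ satisfy \eqref{Eq:bilinear} if and only if $\alpha^*x\smile\beta^*y=0$.

Let $Z$ be obtained from $E\times[0,3]$ by collapsing the end $0$ along $\beta$ and the end $3$ along $\alpha$. Let $Z_a$ and $Z_b$ be its parts over $[0,2]$ and $[1,3]$. Each deformation retracts to a copy of $\Gamma$, so the Mayer--Vietoris map $H^2(E)\to H^3(Z)$ is an isomorphism. The images $D_a$ of $\mu_0\times[0,1]$ and $D_b$ of $\nu_0\times[2,3]$ are cones on $S$. Identify them with the cones $a*S$ and $b*S$ in $Y$ by the natural homeomorphisms $g_a$ and $g_b$.

Take $E$ to be a rational polyhedron and $\alpha,\beta$ to be piecewise linear over $\Q$. Then $(e,u)\mapsto(u,\,u(3-u)e,\,u\alpha(e),\,(3-u)\beta(e))$ realizes $Z$ as a compact semialgebraic set. We can therefore compute a triangulation of $Z$ in which $Z_a$, $Z_b$, and the preimages of all faces under $g_a$ and $g_b$ are subcomplexes \cite{bpr}. Let $I$ be its vertex set. Define $V(\sigma)$ by the first rule that applies:
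\begin{itemize}
\item if $\sigma$ is not a simplex of $Z$, then $V(\sigma)=O$;
\item if $\sigma$ lies in $D_a$ or $D_b$, then $V(\sigma)$ is the smallest face of $Y$ containing its image under $g_a$ or $g_b$;
\item otherwise, $V(\sigma)$ is $\{0,1,2\}$ in $Z_a\cap Z_b$, is $\{0,1,2,a\}$ elsewhere in $Z_a$, and is $\{0,1,2,b\}$ elsewhere in $Z_b$.
\end{itemize}
This map is monotone and takes every singleton as a value. The $3$-dimensional complex $Z$ is null-homotopic in $\skel^4\Delta(I)$, and every null-homotopic map $Z\to Y$ extends to $\Delta(I)$. So condition (2) of Lemma \ref{Lem:encode} holds exactly when some null-homotopic map $f:Z\to Y$ is carried by $V$.

\emph{From a solution to a map.} Given a solution $x,y$, choose maps $\xi,\eta:\Gamma\to S$ with degrees $x_i,y_i$ on circle $i$, both equal to the identity on circle $0$. The formula $(e,u)\mapsto(\xi\alpha(e),\eta\beta(e),u)$ defines a map from $Z$ to the join $S*S$, which is a $3$-sphere. By naturality of Mayer--Vietoris, it pulls a generator of $H^3$ back to the class corresponding to $\alpha^*x\smile\beta^*y=0$. By Hopf's classification theorem, it is null-homotopic.

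Compose it with the map $S*S\to Y$ that sends the segment indexed by $(v,v')$ to the piecewise linear path visiting $a,v,v',b$ at times $0,1,2,3$. The composite is null-homotopic and equals $g_a,g_b$ on the two disks. It is carried by $V$.

\emph{From a map to a solution.} Extend a null-homotopic carried map to $f:CZ\to Y$, where $C$ denotes the cone. Let $S_a$ and $S_b$ be the boundaries of the tetrahedra $012a$ and $012b$, so that $f(Z_a)\subseteq S_a$ and $f(Z_b)\subseteq S_b$. The indicator cochains of the triangles $01a$ and $01b$ define classes $\theta_a\in H^2(Y,S_b)$ and $\theta_b\in H^2(Y,S_a)$. Since $Y$ has dimension $2$,
\begin{equation}\label{Eq:cup}
f^*\theta_a\smile f^*\theta_b=0\qquad\text{in }H^4(CZ,Z).
\end{equation}

Write $C\Gamma=\Gamma\times[0,1]/\Gamma\times\{0\}$, with base $\Gamma$ at height $1$. The map
\[
(e,u)\mapsto\big((\alpha(e),\min\{u,1\}),\ (\beta(e),\min\{3-u,1\})\big)
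\]
on $Z$ extends to $G:CZ\to C\Gamma\times C\Gamma$. It restricts to homotopy equivalences $Z_b\to\Gamma\times C\Gamma$ and $Z_a\to C\Gamma\times\Gamma$. Let $\delta:H^1(\Gamma)\to H^2(C\Gamma,\Gamma)$ be the connecting isomorphism. It follows that
\[
f^*\theta_a=G^*(\delta x\times1)\qquad\text{and}\qquad f^*\theta_b=G^*(1\times\delta y)
\]
for some $x,y\in H^1(\Gamma)$. Under the natural isomorphisms $H^4(CZ,Z)\cong H^3(Z)\cong H^2(E)$, the product $G^*(\delta x\times\delta y)$ corresponds to $\pm\,\alpha^*x\smile\beta^*y$. By \eqref{Eq:cup}, the vectors $x,y$ satisfy \eqref{Eq:bilinear}.

On $D_a$, the carried map $f$ is linearly homotopic to $g_a$ as a map of pairs $(D_a,\partial D_a)\to(a*S,S)$. So $f^*\theta_a$ evaluates to $\pm1$ on this disk, while $G^*(\delta x\times1)$ evaluates to $\pm x_0$. Hence $x_0=\pm1$, and likewise $y_0=\pm1$. Negating $x$ or $y$ if necessary gives the required solution.
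\end{proof}

\section{Related Work}\label{Sec:Related}

The task studied here is due to Wood, Mendes, and Pulaj \cite{wmp}. Exact Byzantine agreement on rankings was considered earlier by Melnyk, Wang, and Wattenhofer \cite{melnyk}. Mendes, Herlihy, Vaidya, and Garg \cite{mhvg} solved approximate agreement with convex validity for $n>(d+2)t$, and our safe points come from their work. Approximate agreement bounds the distances between decisions but not their number. The pattern of filtering inputs and then following a continuous map also appears in \cite{mth}.

Nowak and Rybicki \cite{nowak} brought abstract convexity to agreement problems. Albert and Rajsbaum \cite{albert} and Rybicki and Verbitsky \cite{rybicki} recently characterized simplex agreement on finite complexes, and the former also solve approximate agreement on a broad class of metric spaces. In simplex agreement, decisions must be inputs whenever the inputs already form an admissible set of decisions. Unanimity imposes no such rule, so those characterizations do not apply to our tasks.

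The closest relatives of our roundings come from list replicability in learning theory \cite{blondal}. For finite classes, Zhang \cite[Theorem 15.4]{zhang} shows that the least support size of a proper continuous kernel is one plus a Leray number. For convex sets in $\R^d$, the analogous formula would give $d+1$. Our results show that with infinitely many possible inputs the answer is always larger, and can be twice as large.

That homological dimension can depend on the continuum goes back to Osofsky \cite{osofsky}. The induction in Lemma \ref{Lem:cochain} is the classical one from that subject \cite{goblot,mitchell}. Balcerzyk \cite{balcerzyk} proved that the ordered set $\R$ has cohomological dimension three, which is an algebraic counterpart of our threshold four on the real line. The passage from cochains to maps in Proposition \ref{Prop:aleph} is standard obstruction theory in the spirit of Eilenberg and Ganea \cite{eg}, and the truncation $\rho$ is a familiar device for comparing topologies on infinite complexes. Ben-David, Hrube\v{s}, Moran, Shpilka, and Yehudayoff \cite{bendavid} showed that a learning problem is independent of ZFC, also through Kuratowski's characterization of the alephs. We know of no earlier independence result for an asynchronous agreement task.

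Solvability of general finite tasks is undecidable \cite{gk,hr}, by reductions that encode a group in the output complex. In Theorem \ref{Thm:undecidable}, the output complex is fixed and simply connected. The idea of encoding Diophantine equations in cup products and Whitehead products is due to \v{C}adek, Kr\v{c}\'al, Matou\v{s}ek, Vok\v{r}\'inek, and Wagner \cite{cadek}. We adapt it to the setting in which every combination of inputs is allowed.

\section{Conclusion}

For spatial preferences and $n>(d+2)t$, unanimity is compatible with at most $2d+2$ outcomes, however many faults there are. We found the exact number for every subfield of $\R$, and it is the same for Euclidean and taxicab convexity. Over the reals it equals $\min\{t+1,2d+2\}$ for Borel algorithms, while for unrestricted algorithms it can depend on the size of the continuum.

Several questions remain. For the spatial task with $n\le(d+2)t$ our impossibility still holds, but safe points need not exist and we do not know the optimal $k$. The number of rounds used by our algorithms depends on the inputs, and it would be useful to know the optimal dependence on the bit length of rational inputs. Finally, Theorem \ref{Thm:undecidable} uses ties and a restricted output domain. We leave open whether solvability is decidable when $W_I\subseteq W_O=L(X)$.

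\end{document}
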